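# Simulating MCMC Dynamics as Particle Flows beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A general MCMC dynamics is equivalent to a deterministic flow on the Wasserstein space, and simulating this flow with interacting particles is expected to be more particle-efficient than running independent chains. For the degenerate and non-reversible dynamics that motivate the idea, the expectation has rested on experiments. We prove it with the optimal exponent. Consider any dynamics on $\mathbb R^M$ with smooth Lipschitz drift and smooth bounded noise, and any $\epsilon>0$. We show that $N$ deterministic particles driven by a kernel estimate of the score reproduce its distribution curve with error $O(N^{-1+\epsilon})$ on smooth test functions. No ellipticity, reversibility or convexity is used, and the particles may even start within distance $1/N$ of a single point. For Langevin and SGHMC dynamics with confining potentials, the target is reached to this accuracy in time $O(\log N)$. No $N$ equally weighted points can improve on the exponent $1$. On a torus the error can be made smaller than any power of $1/N$, also for the fiber-gradient Hamiltonian flow itself.

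## 1. Introduction

Dynamics-based Markov chain Monte Carlo methods (MCMCs) sample by simulating a diffusion that preserves the target distribution. Many of them, such as Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) (Chen et al., 2014), are non-reversible and inject noise into only some coordinates. They can converge much faster than the Langevin dynamics (LD) (Cao et al., 2023). However fast the dynamics is, an average over $N$ independent chains has an error of order $N^{-1/2}$. Particle-based variational inference methods (ParVIs), such as Stein variational gradient descent (SVGD) (Liu & Wang, 2016), replace the noise by a deterministic interaction in order to reduce this error.

Liu, Zhuo and Zhu (2019) connected the two families. They identified a regular MCMC dynamics with a fiber-gradient Hamiltonian (fGH) flow on the Wasserstein space, and proposed to simulate such flows with ParVI techniques. The aim is a method that has both the speed of a good dynamics and the particle-efficiency of a ParVI. Their equivalence concerns densities, and it leaves open what $N$ particles do. The difficulty is that the velocity contains the score $\nabla\log q_t$ of the current distribution, which must be estimated from the particles. The estimate is singular when its regularization is small, and its errors feed back into the motion. A degenerate dynamics offers neither convexity nor ellipticity to control this feedback.

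In this work we show that the proposal achieves its aim. We use a standard score estimator, the one of Li & Turner (2018), with a Matérn kernel, a small ridge and a cutoff far from the origin. Our results are as follows.

**(a)** For every dynamics with smooth Lipschitz drift and smooth bounded noise, the particles follow the exact distribution curve with error $O(N^{-1+\epsilon})$, except on an event of probability $e^{-N}$ (Theorem 6).

**(b)** Under stability conditions that hold for LD and SGHMC with confining, possibly non-convex potentials, the bound holds in the mean square over arbitrarily long times. The particles approximate the target to this accuracy at a time of order $\log N$. The exponent is optimal (Proposition 7 and Corollary 8).

**(c)** The barrier $1/N$ is caused by the tails. On a torus every power of $1/N$ is attained, for both deterministic forms of the dynamics (Theorem 9).

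The proof of (a) never shows that the score is estimated accurately. It looks at volume in the configuration space $\mathbb R^{MN}$. Wherever the empirical distribution violates the weak Fokker–Planck equation by much more than $1/N$, the particle flow expands volume at a very large rate. Little volume is available, so almost all trajectories must nearly satisfy the equation. The equation is linear, and duality turns this into an error bound.

**Related work** Replacing diffusion by a score velocity goes back to Degond & Mustieles (1990), and blob methods analyze it through a gradient flow structure (Carrillo et al., 2019). Our estimator is the one used in the ParVI called GFSF (Liu, Zhuo, Cheng et al., 2019). Maoutsa et al. (2020) apply kernel score estimates to general Fokker–Planck equations and observe reduced fluctuations. Shen et al. (2021) and Han & Li (2026) give other deterministic schemes for non-reversible or kinetic dynamics. We know of no earlier bound below the Monte Carlo rate for a score-driven particle simulation of such dynamics.

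The closest analyses are by Banerjee et al. (2024) for SVGD and He et al. (2026) for regularized SVGD. They split the entropy production of the joint law of the particles into a dissipation and a self-interaction. We take this idea from them, and our divergence formula is its pointwise counterpart. Their rates are of Monte Carlo order at best, and the self-interaction bounds of He et al. deteriorate as the ridge decreases. Our new steps are to identify part of the dissipation with the residual of the Fokker–Planck equation, and to absorb the self-interaction into the dissipation at the price of an effective dimension. A very small ridge then becomes an advantage.

Rates beyond $N^{-1/2}$ are known for other constructions. These include minimizers and stationary points of kernel discrepancies (Xu et al., 2022; Chen et al., 2025), thinning of a larger sample (Dwivedi & Mackey, 2024), sequential quasi-Monte Carlo (Gerber & Chopin, 2015), and weighted cubature with recombination (Litterer & Lyons, 2012). They do not concern the particle flow of an MCMC dynamics.

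## 2. Preliminaries

We recall the deterministic forms of an MCMC dynamics and then define the particle system.

We write $\mu[f]=\int f\,d\mu$, and $Yf=Y\cdot\nabla f$ for a vector field $Y$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. Errors are measured by
$$
\mathsf d_k(\mu,\mu')=\sup\big\{|\mu[\phi]-\mu'[\phi]|:\ \phi\in C_b^\infty,\ \|\phi\|_{C^k}\le1\big\},\qquad \|\phi\|_{C^k}=\max_{|\alpha|\le k}\|\partial^\alpha\phi\|_\infty .
$$
Positive constants $C,c$ may change from line to line and never depend on $N$.

### 2.1 MCMC Dynamics and Their Flows

Let $p$ be a smooth positive density. In the recipe of Ma et al. (2015), a positive semi-definite $D(x)$ and a skew-symmetric $Q(x)$ define the $p$-preserving diffusion
$$
dx=V\,dt+\sqrt{2D}\,dB_t,\qquad V^i=\frac1p\sum_j\partial_j\big(p\,(D^{ij}+Q^{ij})\big). \tag{1}
$$
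Let $P_t$ be its semigroup, and let $\mu P_t$ be its law at time $t$ when started from $\mu$. Liu, Zhuo and Zhu (2019) give two deterministic dynamics with the same curve of densities $q_t$:
$$
\dot x=(D+Q)\nabla\log p+\operatorname{div}Q-D\nabla\log q_t, \tag{2}
$$
$$
\dot x=(D+Q)\nabla\log(p/q_t), \tag{3}
$$
where $(\operatorname{div}Q)^i=\sum_j\partial_jQ^{ij}$. We call (2) the *det form* and (3) the *fGH form*.

Suppose that $D=\sigma\sigma^\top$ with $\sigma$ smooth. Then both forms can be written as
$$
\dot x=b-\sum_{a,a'}J_{aa'}\,(Y_{a'}\log q_t)\,Y_a, \tag{4}
$$
with finitely many vector fields $Y_a$ and a constant matrix $J$ satisfying $J+J^\top\succeq0$. Here $b$ collects the terms that do not involve $q_t$. For (2), take the columns of $\sigma$ and $J=I$. For (3), add the fields $e_i$ and $Qe_i$, and use $Q=\frac12\sum_i\big((Qe_i)e_i^\top-e_i(Qe_i)^\top\big)$. In either case the generator of (1) is
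$$
\mathcal A\phi=b\cdot\nabla\phi+\sum_{a,a'}J_{aa'}\operatorname{div}\big((Y_a\phi)Y_{a'}\big). \tag{5}
$$

### 2.2 Simulation with a Kernel Score Estimate

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, whose feature map $\Phi(x)=K(\cdot,x)\in\mathcal H$ is $C^2$. Inner products and norms without a subscript are those of $\mathcal H$. Let $Z_a$ be smooth vector fields, which will equal $Y_a$ up to a cutoff.

A configuration $\mathbf x=(x_1,\dots,x_N)$ has empirical distribution $\hat q=\frac1N\sum_i\delta_{x_i}$. For a ridge $\lambda>0$, define $s_a\in\mathcal H$ by
$$
\hat q[s_af]+\lambda\langle s_a,f\rangle=\hat q[\operatorname{div}(fZ_a)]\qquad\text{for all }f\in\mathcal H. \tag{6}
$$
This regularizes the integration by parts identity satisfied by $-Z_a\log q$. Taking $f=K(\cdot,x_i)$ gives the estimator of Li & Turner (2018):
$$
\big(s_a(x_i)\big)_i=(\mathsf K+N\lambda I)^{-1}g_a,\qquad \mathsf K_{ij}=K(x_i,x_j),\quad (g_a)_i=\sum_j\operatorname{div}\big(K(x_i,\cdot)Z_a\big)(x_j).
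$$
The ParVI simulation of (4) is the ordinary differential equation
$$
\dot x_i=v_i(\mathbf x):=b(x_i)+\sum_{a,a'}J_{aa'}\,s_{a'}(x_i)\,Z_a(x_i),\qquad i=1,\dots,N. \tag{7}
$$
The target enters only through $b(x_i)$. We write $\hat q_t$ for the empirical distribution at time $t$.

## 3. MCMC Dynamics as Particle Flows beyond the Monte Carlo Rate

We first relate the accuracy of (7) to its divergence. We then state the main theorem and apply it to the three types of MCMC dynamics.

### 3.1 Technical Development

**On the distribution side** Define the *residual* of a configuration by
$$
\mathcal E=\lambda\Big(\sum_a\|s_a\|^2\Big)^{1/2},
$$
and let $\mathcal A_Z$ be the operator (5) with $Z_a$ in place of $Y_a$.

**Lemma 1** (Fokker–Planck equation up to the residual). *Let $\phi$ be smooth, with $Z_a\phi\in\mathcal H$ for all $a$. Along (7),*
$$
\Big|\frac{d}{dt}\hat q_t[\phi]-\hat q_t[\mathcal A_Z\phi]\Big|\le\|J\|_{\rm op}\,\mathcal E_t\,\Big(\sum_a\|Z_a\phi\|^2\Big)^{1/2}.
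$$

The proof is in Appendix A.1. The residual is not small at every configuration. For instance, particles that coincide never separate, so they cannot simulate a diffusion.

**On the configuration side** The next lemma shows why such configurations are harmless. Put
$$
G=\hat q[\Phi\otimes\Phi],\qquad G_\lambda=G+\lambda I,\qquad \Psi_a=Z_a\Phi+(\operatorname{div}Z_a)\Phi .
$$
Let $\operatorname{Div}\mathbf v=\sum_i\operatorname{div}_{x_i}v_i$ be the divergence in configuration space.

**Lemma 2** (A large residual expands volume). **(a)** *We have*
$$
\operatorname{Div}\mathbf v=N\hat q[\operatorname{div}b]+N\sum_{a,a'}J_{aa'}\hat q[\operatorname{div}(s_{a'}Z_a)]+\mathcal S, \tag{8}
$$
*where the self-interaction is*
$$
\mathcal S=\sum_{a,a'}J_{aa'}\,\hat q\Big[\big\langle G_\lambda^{-1}\Phi,\ Z_a\Psi_{a'}-s_{a'}\,Z_a\Phi-(Z_as_{a'})\,\Phi\big\rangle\Big]. \tag{9}
$$
*In (9), $s_{a'}$ and $Z_as_{a'}$ are scalars, evaluated at the point of integration.*

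**(b)** *Suppose $J+J^\top=2I$. Let $d\ge\max\{1,\operatorname{tr}(GG_\lambda^{-1})\}$, and let $\kappa$ satisfy, at every point,*
$$
\Big\|\sum_{a,a'}J_{aa'}Z_a\Psi_{a'}\Big\|\le\kappa^2,\qquad \sum_{a'}\Big\|\sum_aJ_{aa'}Z_a\Phi\Big\|^2\le\kappa^2 .
$$
*Then*
$$
\operatorname{Div}\mathbf v\ \ge\ \frac{N}{2\lambda}\Big(\mathcal E^2-\frac{2\kappa^2d^2}{N^2}\Big)-N\big(\kappa^2+\|\operatorname{div}b\|_\infty\big). \tag{10}
$$

The proof is in Appendix A.2. The trace $\operatorname{tr}(GG_\lambda^{-1})$ is the effective dimension of kernel regression (Caponnetto & De Vito, 2007). Inequality (10) holds at every configuration, however clustered, and the fields $Z_a$ need not span the space.

**Choice of the kernel** Fix an integer $m\ge2$. Let $K_0$ be the Matérn kernel that reproduces the Sobolev space $H^{m+M}(\mathbb R^M)$. Fix a smooth $\chi_1:\mathbb R^M\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Set
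$$
\lambda=N^{-2},\quad R=N^{1/m},\quad \chi=\chi_1(\cdot/R),\quad Z_a=\chi Y_a,\quad K(x,x')=\chi(x)K_0(x,x')\chi(x'). \tag{11}
$$
The cutoff is inactive while all particles lie in the ball of radius $R$.

**Lemma 3** (Effective dimension). *With the choice (11), the derivatives of $\Phi$ up to order $m$ are bounded independently of $N$, and $\operatorname{tr}(GG_\lambda^{-1})\le CR^{2M}$ at every configuration.*

The proof is in Appendix A.3.

### 3.2 The Main Theorem

The first assumption is all that is needed over a finite time.

**Assumption 4** (Smooth dynamics). *The dynamics is written as (4) with $J+J^\top=2I$ and $Y_a\in C_b^\infty$. The drift $b$ is smooth, and its derivatives of every order $\ge1$ are bounded.*

The condition on $J$ always holds for the det form. For long times we add a second assumption.

**Assumption 5** (Stable dynamics). *The fields $Y_a$ are constant, and:*

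**(a)** *There is a smooth $W$, with bounded derivatives of every order $\ge2$, such that $c(1+|x|^2)\le W\le C(1+|x|^2)$ and $b\cdot\nabla W\le C-cW$.*

**(b)** *There is a constant matrix $\Theta\succ0$ such that $\xi^\top\nabla b(x)\,\Theta\,\xi\le C\,\xi^\top D\xi-c|\xi|^2$ for all $x,\xi$, where $(\nabla b)_{ij}=\partial_jb^i$.*

**(c)** *$|P_t\phi(x)-p[\phi]|\le Ce^{-ct}(1+|x|^2)\|\phi\|_\infty$ for all bounded measurable $\phi$.*

**Theorem 6** (Particle-efficiency of general MCMC dynamics). *Let Assumption 4 hold. Fix an integer $m\ge2$ and a number $A\ge1$, use the choice (11), and put*
$$
k=m+M+1,\qquad \varepsilon_N=N^{-1+4M/m}.
$$
*Let $z_1,\dots,z_N$ be any points with $\frac1N\sum_i|z_i|^m\le A$. Draw the $x_i(0)$ independently and uniformly from the balls of radius $1/N$ around the $z_i$. Then (7) has a global solution, and the following statements hold with probability at least $1-e^{-N}$.*

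**(a)** *For all $t\ge0$,*
$$
\mathsf d_k(\hat q_t,\hat q_0P_t)\le Ce^{Ct}\varepsilon_N .
$$

**(b)** *If Assumption 5 also holds, then for all $t\ge0$ and all $T\ge1$,*
$$
\mathsf d_k(\hat q_t,\hat q_0P_t)\le C\sqrt{1+t}\;\varepsilon_N,\qquad \frac1T\int_0^T\mathsf d_k(\hat q_t,\hat q_0P_t)^2\,dt\le C\varepsilon_N^2 .
$$

*The constants depend only on the coefficients in (4), on $M,m,A,\chi_1$, and in (b) on the data of Assumption 5.*

The proof is in Appendices A.4 and A.5. The initial perturbation is the only randomness, and the example of coinciding particles shows that it cannot be omitted.

Independent chains started at the same points give an estimate of $\hat q_0P_t[\phi]$ whose standard deviation is in general of order $N^{-1/2}$. The particles give this quantity within $O(N^{-1+\epsilon})$ once $m\ge4M/\epsilon$, simultaneously for all test functions. They also run on the clock of the original dynamics. A convergence bound for $\hat q_0P_t$ therefore passes to $\hat q_t$ with only this additive error.

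The exponent cannot be improved by any method that outputs equally weighted points.

**Proposition 7** (Lower bound). *Let $p$ be a smooth positive density on $\mathbb R^M$ with $\nabla^2\log p$ bounded, and let $k\ge1$. For all large $N$, every empirical distribution $\hat q$ of $N$ points satisfies*
$$
\mathsf d_k(\hat q,p)\ge \frac{c}{N(\log N)^{k/2}} .
$$

The proof is in Appendix A.6.

### 3.3 Existing MCMCs under the Theorem

We follow the three types of Liu, Zhuo and Zhu (2019). Call a smooth potential $U$ *confining* if its derivatives of every order $\ge2$ are bounded and $\theta\cdot\nabla U(\theta)\ge c|\theta|^2-C$. Such a potential may have many local minima.

**Type 1:** $D$ is non-singular.
This type contains LD and its Riemannian and non-reversible variants. Theorem 6(a) covers their det forms when the coefficients satisfy Assumption 4. For constant $D$ and $Q$ it also covers the fGH form, with $Y_a=D^{1/2}e_a$ and $J=I+D^{-1/2}QD^{-1/2}$.

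**Type 2:** $D=0$.
The det form contains no score, and $\hat q_t=\hat q_0P_t$ exactly.

**Type 3:** $D$ is singular and non-zero.
Theorem 6(a) applies to the det form without any bracket condition. The main example is the SGHMC dynamics, with $x=(\theta,r)$, $p\propto e^{-U(\theta)-|r|^2/2}$ and a constant friction matrix $\Gamma\succ0$. While the cutoff is inactive, (7) reads
$$
\dot\theta_i=r_i,\qquad \dot r_i=-\nabla U(\theta_i)-\Gamma r_i+\Gamma\sum_{j,l}\big[(\mathsf K+N^{-1}I)^{-1}\big]_{ij}\,\nabla_{r'}K_0(x_j,x')\big|_{x'=x_l}. \tag{12}
$$

**Corollary 8** (Sampling at the optimal rate). *Let $U$ be confining. Assumptions 4 and 5 hold for the det form of SGHMC, and for every Type 1 dynamics with constant $D,Q$ and target $p\propto e^{-U}$. For these dynamics there is $C_0$ such that, on the event of Theorem 6 and for $N\ge2$,*
$$
\mathsf d_k(\hat q_t,p)\le C\sqrt{\log N}\;N^{-1+4M/m}\qquad\text{at }t=C_0\log N .
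$$

The proof is in Appendix A.7.

**Discussions** The kernel in (12) acts on the pair $(\theta,r)$. The method pSGHMC-det of Liu, Zhuo and Zhu (2019) uses only the score of the momentum marginal, and that simplification can lose the target even with infinitely many particles.

To see this, let $U$ be an even double well on $\mathbb R$ with $U(0)>\min U$, and put $H=U+r^2/2$. Take a smooth non-zero $\psi$ with $0\le\psi\le\frac12$ and compact support in $(\min U,U(0))$. The smooth density
$$
q=p\cdot\big(1+\operatorname{sign}(\theta)\,\psi(H)\big)
$$
has a standard Gaussian momentum marginal. The friction and the marginal score therefore cancel, and only the Hamiltonian flow remains. This flow preserves $q$, because orbits with $H<U(0)$ never cross $\theta=0$. So $q$ is stationary, although it weights the two wells unequally.

Our results concern the number of particles, in continuous time and with exact gradients. The system is stiff and each evaluation solves an $N\times N$ linear system, so we make no claim about running time. The constants depend on the dimension. The required smoothness also grows with it, which is unavoidable since $N$ points cannot achieve $\mathsf d_k(\hat q,p)=o(N^{-k/M})$. Thermostats with a quadratic drift are outside Assumption 4.

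## 4. Simulation of the fGH Flow without Tails

The lower bound in Proposition 7 comes from a region that should hold about one particle. On the torus $\mathbb T^M=\mathbb R^M/\mathbb Z^M$ a positive density has no such region at a fixed scale. There we obtain every power of $1/N$. We need only $J+J^\top\succeq0$, so the result includes the fGH form (3) of degenerate dynamics, whose Hamiltonian part also contains the score.

**Theorem 9** (Arbitrary order on the torus). *Consider (4) on $\mathbb T^M$, with smooth coefficients and $J+J^\top\succeq0$. Fix an integer $\nu\ge2M+3$. In (7), use the reproducing kernel of $H^\nu(\mathbb T^M)$ and*
$$
Z_a=Y_a,\qquad h=1/\lfloor N^{1/(3M+9)}\rfloor,\qquad\lambda=h^{2\nu}.
$$
*Draw the particles independently from a smooth positive density $q_0$, and let $q_t$ be the density of $q_0P_t$. Let $T\le h^{-1/2}$ and $B$ be such that, for all $t\le T$ and all smooth $\phi$,*
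$$
\|\log q_t\|_{C^{\nu+1}}\le B,\qquad \|P_t\phi\|_{C^{\nu+1}}\le B\|\phi\|_{C^{\nu+1}}. \tag{13}
$$
*Then for $N\ge N_0$, with probability at least $1-e^{-\sqrt N}$,*
$$
\mathsf d_{\nu+1}(\hat q_t,\hat q_0P_t)\le C\,t\,N^{-(\nu-M-2)/(3M+9)}\qquad\text{for all }t\le T .
$$
*Here $C$ and $N_0$ depend only on the coefficients and on $M,\nu,B$.*

The proof is in Appendix A.8. It compares the joint law of the particles with $q_t^{\otimes N}$, as in the relative entropy method of Jabin & Wang (2018), but does so pointwise.

For fixed $T$, a bound (13) holds for every smooth dynamics, by the smoothness of stochastic flows (Kunita, 1990). Under Hörmander's parabolic bracket condition, one $B$ works for all $T$. Indeed, $P_1$ and its adjoint in $L^2(p)$ then have smooth kernels, and $q_t/p$ stays between the extreme values of $q_0/p$. In that case times of order $\log N$ are allowed.

## 5. Conclusions

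The deterministic flow of a general MCMC dynamics can be simulated by $N$ interacting particles with almost the square of the Monte Carlo error, and this is optimal on $\mathbb R^M$. The reason is a volume inequality that does not depend on the rank of the noise or on the Hamiltonian part. The speed of a dynamics such as SGHMC can therefore be combined with the particle-efficiency of a ParVI. Efficient time discretization, and the fGH form with singular $D$ on an unbounded space, remain open.

## Appendix

### A. Proofs

#### A.1. Proof of Lemma 1

By (7),
$$
\frac d{dt}\hat q_t[\phi]=\hat q_t[b\cdot\nabla\phi]+\sum_{a,a'}J_{aa'}\hat q_t[s_{a'}\,Z_a\phi].
$$
Apply (6) to $s_{a'}$ with $f=Z_a\phi$. The right side becomes
$$
\hat q_t[\mathcal A_Z\phi]-\lambda\sum_{a,a'}J_{aa'}\langle s_{a'},Z_a\phi\rangle .
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

#### A.2. Proof of Lemma 2

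**(a)** Equation (6) says that $G_\lambda s_a=\hat q[\Psi_a]$. Hence $s_a$ is a $C^1$ function of the configuration, and so is $\mathbf v$.

The velocity $v_i$ depends on $x_i$ in two ways: through the point of evaluation, and through the elements $s_{a'}\in\mathcal H$. The first dependence gives the first two terms of (8).

For the second, let $\partial_{i,a}$ denote differentiation in $x_i$ in the direction $Z_a(x_i)$. Differentiating $G_\lambda s_{a'}=\hat q[\Psi_{a'}]$ gives
$$
G_\lambda\,\partial_{i,a}s_{a'}=\frac1N\Big(Z_a\Psi_{a'}-s_{a'}\,Z_a\Phi-(Z_as_{a'})\,\Phi\Big)(x_i).
$$
The contribution to the divergence is $\sum_i\sum_{a,a'}J_{aa'}\langle\Phi(x_i),\partial_{i,a}s_{a'}\rangle$, which equals (9).

**(b)** Put $X^2=\sum_a\hat q[s_a^2]$ and $S^2=\sum_a\|s_a\|^2$, so that $\mathcal E=\lambda S$. By (6) and $J+J^\top=2I$, the middle term of (8) is
$$
N\sum_{a,a'}J_{aa'}\langle s_a,G_\lambda s_{a'}\rangle=NX^2+N\lambda S^2 .
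$$
We have $\langle G_\lambda^{-1}\Phi,\Phi\rangle\ge0$ pointwise, and
$$
\hat q\big[\langle G_\lambda^{-1}\Phi,\Phi\rangle\big]=\operatorname{tr}(GG_\lambda^{-1})\le d,\qquad 
\hat q\big[\|G_\lambda^{-1}\Phi\|^2\big]=\operatorname{tr}(GG_\lambda^{-2})\le d/\lambda .
$$
Since $Z_as_{a'}=\langle s_{a'},Z_a\Phi\rangle$, we also have $|\sum_{a,a'}J_{aa'}Z_as_{a'}|\le\kappa S$ pointwise. Estimating the three terms of (9) in turn gives
$$
|\mathcal S|\le\kappa^2\sqrt{d/\lambda}+\kappa\sqrt{d/\lambda}\;X+\kappa d\,S .
$$
By Young's inequality, these three terms are at most
$$
\kappa^2N+\frac{\kappa^2d}{4N\lambda},\qquad NX^2+\frac{\kappa^2d}{4N\lambda},\qquad \frac{N\lambda S^2}{2}+\frac{\kappa^2d^2}{2N\lambda},
$$
respectively. As $d\ge1$, it follows that
$$
NX^2+N\lambda S^2+\mathcal S\ \ge\ \frac{N\lambda S^2}{2}-\kappa^2N-\frac{\kappa^2d^2}{N\lambda}.
$$
Together with (8), this is (10). ∎

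#### A.3. Proof of Lemma 3

Let $\Phi_0(x)=K_0(\cdot,x)\in H^{m+M}$. The quantity $\|\partial^\alpha\Phi_0(x)\|_{H^{m+M}}^2$ is a constant multiple of $\int\xi^{2\alpha}(1+|\xi|^2)^{-m-M}d\xi$, which is finite for $|\alpha|\le m$. So $\Phi_0$ is $C^m$ with bounded derivatives.

The space of the kernel $K$ is $\mathcal H=\{\chi g:g\in H^{m+M}\}$, and
$$
\|\chi g\|\le\|g\|_{H^{m+M}}. \tag{14}
$$
The element $\Phi(x)$ is the image of $\chi(x)\Phi_0(x)$ under the contraction $g\mapsto\chi g$. Since $R\ge1$, its derivatives up to order $m$ are bounded independently of $N$.

Choose a $1/R$-net of the ball of radius $2R$ with at most $CR^{2M}$ points. Let $\Pi$ be the orthogonal projection onto the span of the $\partial^\alpha\Phi(z)$, for $z$ in the net and $|\alpha|\le m-1$. Taylor's formula gives
$$
\|(I-\Pi)\Phi(x)\|\le CR^{-m}=C/N
$$
in the ball, and $\Phi$ vanishes outside it. Use $GG_\lambda^{-1}\preceq I$ on the range of $\Pi$, and $GG_\lambda^{-1}\preceq G/\lambda$ on its orthogonal complement. Then
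$$
\operatorname{tr}(GG_\lambda^{-1})\le\operatorname{rank}\Pi+\lambda^{-1}\hat q\big[\|(I-\Pi)\Phi\|^2\big]\le CR^{2M}+C. \qquad∎
$$

#### A.4. Derivatives of the Semigroup

We use the following standard consequence of the differentiability of stochastic flows (Kunita, 1990). Suppose a diffusion has smooth coefficients whose derivatives of every order $\ge1$ are bounded. Then for $\phi\in C_b^\infty$, the function $P_t\phi$ is smooth, solves $\partial_tP_t\phi=\mathcal AP_t\phi$, and satisfies
$$
\|P_t\phi\|_{C^j}\le C_je^{C_jt}\|\phi\|_{C^j}\qquad\text{for all }j. \tag{15}
$$
This applies under Assumption 4, with noise fields $\sqrt2\,Y_a$.

Under Assumption 5 the derivatives decay. Estimates of this kind go back to Talay (2002). We give a short proof by the twisted gradient method of Villani (2009), in the pointwise form of Baudoin (2017).

**Lemma 10** (Decay of derivatives). *Under Assumptions 4 and 5, if $\phi\in C_b^\infty$ and $\|\phi\|_{C^k}\le1$, then*
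$$
|\partial^\alpha P_t\phi(x)|\le Ce^{-ct}(1+|x|)\qquad\text{for }1\le|\alpha|\le k .
$$

*Proof.* Here $\mathcal A=b\cdot\nabla+\operatorname{tr}(D\nabla^2)$ with $D$ constant. After the change of variables $x\mapsto\Theta^{-1/2}x$, Assumption 5(b) reads
$$
2\xi^\top\nabla b\,\xi\le C_1\xi^\top D\xi-c_1|\xi|^2 .
$$
Let $u=P_t\phi-p[\phi]$ and $e_j=|\nabla^ju|^2$. For $j\ge1$, let $f_j$ be the squared norm of the tensor $\nabla^ju$ after $D^{1/2}$ is applied to one index. Then $(\partial_t-\mathcal A)e_0=-2f_1$.

Differentiate the equation for $u$ a total of $j\ge1$ times. This produces $j$ terms in which $\nabla b$ acts on one index of $\nabla^ju$. All other new terms are bounded by $C\sum_{1\le i<j}|\nabla^iu|$. Hence, by Young's inequality,
$$
(\partial_t-\mathcal A)e_j\le-2f_{j+1}+jC_1f_j-\frac{c_1}2e_j+C\sum_{1\le i<j}e_i .
$$
Set $E=\sum_{j=0}^k\eta^je_j$. For small $\eta>0$, the term $\eta^jjC_1f_j$ is absorbed by $-2\eta^{j-1}f_j$, and the sums over $i<j$ are absorbed by half of the negative terms in $e_i$. With $c_2=c_1/4$ we get
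$$
(\partial_t-\mathcal A)E\le-c_2E+c_2u^2 .
$$
Itô's formula, justified by (15), gives
$$
E_t\le e^{-c_2t}P_tE_0+c_2\int_0^te^{-c_2(t-s)}P_{t-s}(u_s^2)\,ds .
$$
By Assumption 5(c), $u_s^2\le2|u_s|\le Ce^{-cs}(1+|x|^2)$. By Assumption 5(a), $\mathcal AW\le C-cW$, so $P_t(1+|\cdot|^2)\le C(1+|x|^2)$. Since $E_0\le C$, we obtain $E_t\le Ce^{-ct}(1+|x|^2)$. ∎

#### A.5. Proof of Theorem 6

By Lemma 3, inequality (10) holds with $\kappa\le C$ and $d=CR^{2M}$. Also $\|s_a\|\le C/\lambda$, so $\mathbf v$ is a $C^1$ vector field of at most linear growth. It generates a global flow $F_t$ of diffeomorphisms of $\mathbb R^{MN}$.

**Step 1: the residual is small.** The moment bound gives $|z_i|\le(AN)^{1/m}$, so $1+|x_i(0)|\le CR$. A particle outside the ball of radius $2R$ moves with velocity $b$, and $|b(x)|\le L(1+|x|)$ for some $L$. Hence $|x_i(t)|\le CRe^{Lt}$ for all $i$ and $t$.

Let $\Omega$ be the product of the $N$ initial balls. Since $\mathbf x(0)$ is uniform on $\Omega$,
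$$
\mathbb E\det\nabla F_T(\mathbf x(0))=\frac{\operatorname{vol}F_T(\Omega)}{\operatorname{vol}\Omega}\le\big(CNRe^{LT}\big)^{MN}.
$$
Apply Markov's inequality at each integer $T\ge1$. Outside an event of probability at most $\sum_{T\ge1}e^{-2NT}\le e^{-N}$, Liouville's formula gives, for all these $T$,
$$
\int_0^T\operatorname{Div}\mathbf v(\mathbf x(t))\,dt=\log\det\nabla F_T(\mathbf x(0))\le CN(T+\log N).
$$
We work outside this event from now on. Integrate (10) and use $\lambda=N^{-2}$:
$$
\int_0^T\mathcal E_t^2\,dt\le \frac{C(T+\log N)}{N^2}+\frac{CTR^{4M}}{N^2}.
$$
Since $\log N\le mR$, it follows that
$$
\int_0^t\mathcal E_s^2\,ds\le C(1+t)\,\frac{R^{4M}}{N^2}\qquad\text{for all }t\ge0. \tag{16}
$$

**Step 2: general test functions.** For smooth $\phi$, put
$$
[\phi]_R=\max_{1\le|\alpha|\le k}\ \sup_{|x|\le4R}|\partial^\alpha\phi(x)|.
$$
We have $Z_a\phi=\chi g$ with $g=\chi_1(\cdot/2R)\,Y_a\phi$. As $k=m+M+1$, (14) gives $\|Z_a\phi\|\le CR^{M/2}[\phi]_R$. By Lemma 1,
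$$
\Big|\frac d{dt}\hat q_t[\phi]-\hat q_t[\mathcal A_Z\phi]\Big|\le CR^{M/2}[\phi]_R\,\mathcal E_t . \tag{17}
$$
The two generators agree inside the ball of radius $R$, and
$$
|\mathcal A_Z\phi-\mathcal A\phi|\le C\big(|\nabla\phi|+|\nabla^2\phi|\big)\,\mathbf 1_{\{|x|\ge R\}} . \tag{18}
$$

**Step 3: few particles meet the cutoff.** In case (a), let $W=1+|x|^2$. In case (b), take $W$ from Assumption 5(a). Put $w=W^{m/2}$ and $y(t)=\hat q_t[w]$, so that $y(0)\le C$.

All derivatives of $w$ of orders $1$ to $k$ are $O((1+|x|)^{m-1})$. Thus
$$
[w]_R\le CR^{m-1},\qquad \mathcal A_Zw\le b\cdot\nabla w+C(1+|x|)^{m-1}.
$$
The last expression is at most $Cw$ in case (a), and at most $C-cw$ in case (b). By (17), we have respectively
$$
y'\le Cy+CR^{M/2+m-1}\mathcal E_t,\qquad\qquad y'\le C-cy+CR^{M/2+m-1}\mathcal E_t .
$$
Let $\tau(t)=\hat q_t\big[|x|\mathbf 1_{\{|x|\ge R\}}\big]$, which is at most $CR^{1-m}y(t)$. Grönwall's inequality and $R^m=N$ give
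$$
\tau(t)\le Ce^{Ct}\Big(\frac RN+R^{M/2}\int_0^t\mathcal E_s\,ds\Big)\qquad\text{in case (a)}, \tag{19}
$$
$$
\tau(t)\le \frac{CR}N+CR^{M/2}\int_0^te^{-c(t-s)}\mathcal E_s\,ds\qquad\text{in case (b)}. \tag{20}
$$

**Step 4: duality.** Let $\phi\in C_b^\infty$ with $\|\phi\|_{C^k}\le1$. By (15) and Lemma 10,
$$
|\partial^\alpha P_t\phi|\le\gamma(t)(1+|x|)\qquad\text{for }1\le|\alpha|\le k,
$$
where $\gamma(t)=Ce^{Ct}$ in case (a) and $\gamma(t)=Ce^{-ct}$ in case (b). Differentiate $s\mapsto\hat q_s[P_{t-s}\phi]$, use (17) and (18), and integrate over $[0,t]$. Taking the supremum over $\phi$ gives
$$
\mathsf d_k(\hat q_t,\hat q_0P_t)\le C\int_0^t\gamma(t-s)\Big(\tau(s)+R^{M/2+1}\mathcal E_s\Big)ds .
$$

In case (a), (16), (19) and the Cauchy–Schwarz inequality bound the right side by $Ce^{Ct}R^{5M/2+1}/N$. Since $R^{5M/2+1}/N\le R^{4M}/N=\varepsilon_N$, this proves (a).

In case (b), (20) gives, after decreasing $c$,
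$$
\mathsf d_k(\hat q_t,\hat q_0P_t)\le \frac{CR}N+CR^{M/2+1}\int_0^te^{-c(t-s)}\mathcal E_s\,ds .
$$
The bound at time $t$ follows from (16) and the Cauchy–Schwarz inequality. The mean square bound follows from (16) and Young's convolution inequality in $L^2(0,T)$. ∎

#### A.6. Proof of Proposition 7

Write $p=e^{-U}$ with $\|\nabla^2U\|_{\rm op}\le L$. For every $x$,
$$
1\ge\int e^{-U(x)-\nabla U(x)\cdot y-L|y|^2/2}\,dy=p(x)\,(2\pi/L)^{M/2}\,e^{|\nabla U(x)|^2/(2L)}. \tag{21}
$$
Let $\varrho=(\log N)^{-1/2}$, and let $c_0>0$ be a small constant. The density $p$ is continuous with infimum $0$. So for large $N$ there is a point $x_*$ with
$$
p(x_*)=\frac{c_0}{N\varrho^M}\ge N^{-2}.
$$
By (21), $|\nabla U(x_*)|\le C/\varrho$. Hence $C^{-1}\le p/p(x_*)\le C$ on the ball $B(x_*,2\varrho)$, with $C$ independent of $c_0$. Choose $c_0$ so that this ball has $p$-mass at most $1/(2N)$.

If some particle lies in $B(x_*,\varrho)$, take $\phi=\chi_1((\cdot-x_*)/\varrho)$. Then $\hat q[\phi]-p[\phi]\ge1/(2N)$. Otherwise take $\phi=\chi_1(2(\cdot-x_*)/\varrho)$. Then $\hat q[\phi]=0$ and $p[\phi]\ge c/N$. In both cases $\|\phi\|_{C^k}\le C\varrho^{-k}$, which proves the claim. ∎

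#### A.7. Proof of Corollary 8

Assumption 4 is immediate. A confining potential satisfies
$$
c|\theta|^2-C\le U\le C(1+|\theta|^2),\qquad |\nabla U|^2\ge c|\theta|^2-C .
$$

For Type 1 we have $b=-(D+Q)\nabla U$, so $b\cdot\nabla U=-\nabla U^\top D\nabla U$. Assumption 5(a) holds with $W=U+\text{const}$. Assumption 5(b) holds with $\Theta=I$, because $D\succ0$ and $\nabla b$ is bounded.

For SGHMC we have $b=(r,-\nabla U-\Gamma r)$ and $D=\operatorname{diag}(0,\Gamma)$. Take $W=U+|r|^2/2+\eta\,\theta\cdot r+\text{const}$. Then
$$
b\cdot\nabla W=-r^\top\Gamma r+\eta\big(|r|^2-\theta\cdot\nabla U-\theta^\top\Gamma r\big),
$$
which gives Assumption 5(a) for small $\eta>0$. With $\Theta=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}$ and $\xi=(\xi_\theta,\xi_r)$,
$$
\xi^\top\nabla b\,\Theta\,\xi\le-|\xi_\theta|^2+C|\xi_r||\xi| ,
$$
which gives Assumption 5(b).

Both diffusions are hypoelliptic and controllable, preserve $p$, and satisfy $\mathcal AW\le C-cW$. Harris' theorem, in the form of Mattingly et al. (2002), then gives $|P_t\phi(x)-p[\phi]|\le Ce^{-ct}W(x)$ for $|\phi|\le1$. This is Assumption 5(c).

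Consequently $\mathsf d_k(\hat q_0P_t,p)\le Ce^{-ct}$. Take $C_0=1/c$ and apply Theorem 6(b). ∎

#### A.8. Proof of Theorem 9

Divide the torus into cubes of side $h$. For each cube take a smooth function $\zeta$ supported in it, with $0\le\zeta\le1$, $\int\zeta\ge ch^M$ and $|\nabla\zeta|\le C/h$. By (13) there is $c_1>0$ such that $q_t[\zeta]\ge4c_1h^M$ for all cubes and all $t\le T$. Define
$$
\mathfrak m(\mathbf x)=\min_\zeta\ h^{-M}\hat q[\zeta],\qquad \omega=h^{-M/2-2}.
$$

**Step 1: estimates when $\mathfrak m\ge c_1$.** We use the sampling inequality of Wendland & Rieger (2005). If a finite subset $\Xi$ of the unit cube has fill distance comparable to a sufficiently small $h$, then for $|\alpha|\le2$,
$$
\|\partial^\alpha f\|_\infty\le Ch^{-|\alpha|}\Big(h^{\nu-M/2}\|f\|_{H^\nu}+\max_\Xi|f|\Big).
$$
Each cube contains at least $c_1Nh^M$ particles, so one of them satisfies $f^2\le\hat q[f^2]/(c_1h^M)$. Let $\Xi$ consist of one such particle per cube. Since $\lambda=h^{2\nu}$, we obtain
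$$
\|f\|_{C^2}\le C\omega\,\langle f,G_\lambda f\rangle^{1/2}\qquad\text{for all }f\in\mathcal H .
$$
By duality, $\|G_\lambda^{-1/2}\partial^\alpha\Phi(x)\|\le C\omega$ for all $x$ and $|\alpha|\le2$. Hence $\|G_\lambda^{1/2}s_a\|=\|G_\lambda^{-1/2}\hat q[\Psi_a]\|\le C\omega$. Using also (9), we get
$$
\mathcal E\le Ch^\nu\omega,\qquad \|s_a\|_{C^1}\le C\omega^2,\qquad|\mathcal S|\le C\omega^4 . \tag{22}
$$
In particular the particle speeds are at most $C\omega^2$. So $\mathfrak m$ changes at a rate of at most $Ch^{-M-1}\omega^2\le CN$.

**Step 2: the joint density.** Let $F_t$ be the flow of (7), and put
$$
\rho_t=\log\frac{q_0^{\otimes N}(\mathbf x(0))}{\det\nabla F_t(\mathbf x(0))\;q_t^{\otimes N}(\mathbf x(t))}.
$$
Thus $e^{\rho_t}$ is the density of the law of $\mathbf x(t)$ relative to $q_t^{\otimes N}$, evaluated at $\mathbf x(t)$, and $\rho_0=0$.

Let $s_a^*=-Y_a\log q_t$ and $\delta_a=s_a-s_a^*$. By (13), $\|s_a^*\|\le C$. The density $q_t$ solves the continuity equation with velocity $v^*=b+\sum_{a,a'} J_{aa'}s_{a'}^*Y_a$. Therefore
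$$
\frac d{dt}\log q_t(x_i)=-\operatorname{div}v^*(x_i)-\sum_{a,a'}J_{aa'}\,(s_a^*\delta_{a'})(x_i).
$$
Combine this with Liouville's formula and (8), and then apply (6) with $f=\delta_{a'}$:
$$
\begin{aligned}
\dot\rho_t&=-N\sum_{a,a'}J_{aa'}\,\hat q_t\big[\operatorname{div}(\delta_{a'}Y_a)-s_a^*\delta_{a'}\big]-\mathcal S\\
&=-N\sum_{a,a'}J_{aa'}\Big(\hat q_t[\delta_a\delta_{a'}]+\lambda\langle s_a,s_{a'}\rangle-\lambda\langle s_a,s_{a'}^*\rangle\Big)-\mathcal S .
\end{aligned}
$$
Since $J+J^\top\succeq0$, the first two terms in the bracket give a non-positive contribution. Hence $\dot\rho_t\le CN\mathcal E_t+|\mathcal S|$. We have $\nu\ge2M+3$ and $h^{-3M-9}\le N$, so (22) gives
$$
\dot\rho_t\le CNh^{M+1}\qquad\text{whenever }\mathfrak m(\mathbf x(t))\ge c_1. \tag{23}
$$

**Step 3: no cube is depleted.** Let $t_*$ be the first time at which $\mathfrak m\le c_1$. Suppose $t_*\le T$, and let $t$ be the last multiple of $N^{-2}$ in $[0,t_*]$. For large $N$, Step 1 gives $\mathfrak m(\mathbf x(t))\le2c_1$. By (23) and $T\le h^{-1/2}$, we also have $\rho_t\le\bar\rho:=CNh^{M+1/2}$.

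For a fixed $t\le T$, a change of measure and the multiplicative Chernoff bound give
$$
\mathbb P\big(\mathfrak m(\mathbf x(t))\le2c_1,\ \rho_t\le\bar\rho\big)\le e^{\bar\rho}\,q_t^{\otimes N}(\mathfrak m\le2c_1)\le h^{-M}\exp\big(\bar\rho-c_1Nh^M/2\big).
$$
There are at most $N^3$ grid times. Moreover $\bar\rho=o(Nh^M)$ and $Nh^M\ge N^{2/3}$. Hence $\mathbb P(t_*\le T)\le e^{-\sqrt N}$ for $N\ge N_0$.

**Step 4: duality.** If $t_*>T$, then (22) gives $\mathcal E_t\le Ch^{\nu-M/2-2}$ on $[0,T]$. Here $\mathcal A_Z=\mathcal A$. Apply Lemma 1 to $s\mapsto\hat q_s[P_{t-s}\phi]$ and use (13). This yields
$$
\mathsf d_{\nu+1}(\hat q_t,\hat q_0P_t)\le C\,t\,h^{\nu-M/2-2}\le C\,t\,N^{-(\nu-M-2)/(3M+9)}. \qquad∎
$$
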